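# Optimal Extensive-Form Correlated Equilibria: Tight Bounds on Linear Program Size, Running Time under SETH, and Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the algorithms of Zhang, Farina, Celli, and Sandholm for optimal *extensive-form correlated equilibrium* (EFCE) and *extensive-form coarse correlated equilibrium* (EFCCE) can be improved. Consider timeable perfect-recall games with $N$ nodes, information complexity $k$, at most $b$ actions per player decision, and at most $\ell$ decisions per player along any play.

First, for every fixed $b\ge2$ and $\ell\ge1$, we determine the best possible base of the exponential in $k$. It is $(b-1)\ell+1$ for EFCE and $b+\ell-1$ for EFCCE. This holds unconditionally for the size of linear programs describing the equilibrium outcomes, and under the strong exponential time hypothesis (SETH) for the time needed to maximize welfare. Both lower bounds hold with two players and inverse-polynomial accuracy. With unbounded depth, welfare maximization parameterized by $k$ is XALP-hard.

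Second, we show that an exactly optimal EFCE or EFCCE, for a suitable linear objective, can require a mixture of $\Omega(N^2)$ product distributions. This is tight, and it limits two-sided column generation under every pricing rule.

## 1 Introduction

A mediator who privately recommends moves can lead the players of a sequential game to outcomes that independent play cannot reach. EFCE [2] and EFCCE [3] describe which recommendations the players will follow. One such equilibrium can be found in polynomial time [4], but finding an optimal one is NP-hard [2]. Cheval et al. [5] give a recent account of the unparameterized complexity.

Zhang, Farina, Celli, and Sandholm [1] proposed two algorithms for optimal equilibria. The first writes a linear program (LP) over a *correlation DAG*. For games of depth $d$, its size is $O^*((bd)^k)$ for EFCE and $O^*((b+d-1)^k)$ for EFCCE, where $O^*$ hides factors polynomial in the game size. For normal-form coarse correlated equilibrium (NFCCE), the size is only $O^*((b+1)^k)$. The second algorithm, *two-sided column generation*, saves memory by building an equilibrium from a growing list of product distributions.

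The depth enters these bounds because the DAG remembers where each player would have had to disobey. It is shown in [1] that linear optimization over the underlying polytope of correlation plans is W[1]-hard. As the authors note, this leaves the equilibrium problem open: their objective rewards correlation off the path of play, which an objective on outcomes cannot do. The W[1]-hardness proof of Carminati et al. [6] for teams uses hidden actions and unbounded branching, so it does not explain the role of depth either.

**Contributions and paper structure.** Let $\ell\le d$ be the largest number of decisions that one player makes along a play, and put
$$\beta_{\rm EFCE}=(b-1)\ell+1,\qquad \beta_{\rm EFCCE}=b+\ell-1 .$$

- *Conceptual contribution.* Section 3 shows that incentive constraints can force the mediator to remember essentially everything the DAG stores. Each unit of information complexity carries a variable with $\beta$ values, and social welfare enforces constraints on these variables.

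- *Complexity-theoretic contributions.* A sharper count for the construction of [1] gives size and time $O^*(\beta^k)$. Section 4 proves the following lower bounds for two-player games.

  i. For fixed $b$ and $\ell$, the base $\beta$ cannot be lowered, even at depth $\ell+3$. This is unconditional for LP size and assumes SETH for time.

  ii. For fixed $k\ge3$, size $N^{k-1-\epsilon}$ is necessary, and so is that much time under SETH. This holds with binary public actions, where NFCCE has size $O^*(3^k)$. For EFCE it also holds with public actions and depth five, where EFCCE has size $O^*(5^k)$ [1]. All three concepts are therefore separated unconditionally in LP size.

  iii. Welfare maximization is XALP-hard. Under the slice-wise polynomial space conjecture, no algorithm combines time $N^{f(k)}$ with memory $f(k)N^{O(1)}$.

- *Limits of column generation.* Section 5 determines, up to constant factors, how many product distributions an exactly optimal equilibrium can require.

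| Concept | Size bound in [1] | Best base in terms of $b,\ell$ | Base necessary at depth $d\ge4$ | Product distributions |
|---|---|---|---|---|
| EFCCE | $O^*((b+d-1)^k)$ | $b+\ell-1$ | $b+d-4$ | $\Theta(\ell N)$ |
| EFCE | $O^*((bd)^k)$ | $(b-1)\ell+1$ | $(b-1)(d-3)+1$ | $\Theta(b\ell N)$ |

*Table 1. Worst-case bounds. The bases apply to LP size unconditionally and to time under SETH. The last column assumes $b,\ell\ge2$ and that $N$ is at least a sufficiently large constant times $b\ell$.*

Several ingredients come from earlier work. The chain of quit-or-continue decisions appears in the hardness proof of [1]. Testing constraints by questioning two players separately is standard [2, 7], as is grouping variables in SETH reductions [8].

Our LP bound uses a variant of the unique-disjointness matrix [9]. The bound of Kaibel and Weltge [10] would lose a constant factor in the exponent. Kwan, Sauermann, and Zhao [11] avoid such a loss with polynomials of growing degree. We need constant arity and tolerance to error, so we prove a suitable bound by the entropy method of [12, 13], with the conditioning used in [14].

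## 2 Preliminaries

### 2.1 Extensive-Form Games

All games have perfect recall and are *timeable*: each information set (infoset) lies within one layer of the tree. As in [1], the branching factor $b$ does not restrict chance nodes. We call $\ell$ the *decision depth*.

For a pure strategy $x_i$, we write $x_i[h]=1$ if it takes all of player $i$'s actions leading to $h$, and $x_i[h]=0$ otherwise. The same notation applies to infosets and to infoset-action pairs. For a pure profile, $x[h]=\prod_i x_i[h]$. A statement in square brackets denotes its indicator.

Join two nodes of the same layer if both precede, or belong to, a common infoset. The connected components are the *public states*. A player's *last infoset* at $h$ is that player's latest infoset on the path to $h$, including $h$ itself, if there is one. Let $L(P)$ be the set of all last infosets at nodes of a public state $P$. The *information complexity* is $k=\max_P|L(P)|$.

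A game has *public player actions* if, for each public state containing a player node, its children under any one action form a union of public states.

### 2.2 Correlated Equilibria and Their Formulations

A *trigger* $\tau$ of player $i$ is an infoset $I$ for EFCCE, and an infoset-action pair $Ia$ for EFCE. A *deviation* consists of a trigger and a continuation strategy from $I$. It substitutes the continuation whenever $x_i[\tau]=1$.

A distribution over pure profiles is an *$\eta$-equilibrium* if no deviation gains more than $\eta$ in expectation. Equilibria are the case $\eta=0$. They include every pure Nash equilibrium. An equilibrium is *optimal* if it maximizes the expectation of a given function of the leaf reached.

**Definition 2.1.** Let $\mathcal E_\eta$ be the set of distributions over leaves induced by $\eta$-equilibria. An *$\eta$-formulation* is a polyhedron with an affine image $\mathcal F$ satisfying $\mathcal E_0\subseteq\mathcal F\subseteq\mathcal E_\eta$. Its *size* is its number of inequalities.

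A formulation may depend arbitrarily on the game, including the payoffs. The LP of [1] is a $0$-formulation.

**Definition 2.2.** Given a game and $\eta>0$, the *welfare problem* is to distinguish the following cases:

- some pure Nash equilibrium has social welfare $0$;
- every $\eta$-equilibrium has social welfare at most $-1/2$.

Computing the optimal welfare solves this problem. In Sections 3 and 4, payoffs are integers, and both the payoffs and $1/\eta$ are polynomially bounded in $N$. Our accuracies thus remain inverse-polynomial when payoffs are rescaled to $[-1,1]$.

## 3 Enforcing Constraints via Ladder Games

We first give the idea. Player 1 faces a sequence of opportunities to quit, and the point at which he is told to quit stores a number $v$. Later, Player 2 names a number $y$. If Player 1 quits, play never reaches this announcement, so no objective can compare $v$ with $y$.

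We let his incentives make the comparison. Quitting pays a prize that decreases linearly in $v$. Refusing to quit pays the prize attached to $y$. Obedience then gives $\mathbb E[v(v-y)]\le0$, and hence
$$\mathbb E[v^2-y^2]=2\,\mathbb E[v(v-y)]-\mathbb E[(v-y)^2]\le-\mathbb E[(v-y)^2].$$
The left side depends only on the two marginals, so it can serve as an objective. It reaches zero only if $y=v$ almost surely.

### 3.1 Ladders and Constraint Systems

**Definition 3.1.** A *ladder* is a chain of $\ell$ decisions, called *rungs*. Each rung but the last has one action that continues to the next rung. The other actions are *exits* and *doors*.

- For EFCE, every rung has $b-1$ exits, and the last rung has one door.
- For EFCCE, every rung has one exit, and the last rung has $b-1$ doors.

Let $\Omega$ be the set of exits and doors, so $|\Omega|=\beta$. Give the exits the distinct *ranks* $r(s)=1,\dots,t-1$ in rung order, and give every door rank $t$.

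A *constraint system* has variables $j\in[n]$ with values in $\Omega$, and a set of *tests*. Test $e$ has a nonempty scope $J_e\subseteq[n]$ and a nonempty list $R_e$ of nonempty boxes $\alpha=\prod_{j\in J_e}\alpha_j\subseteq\Omega^{J_e}$. An assignment passes $e$ if its restriction to $J_e$ lies in one of these boxes. We discard variables that occur in no test.

The system comes with a rooted tree decomposition. This is a tree of *bags*, each holding at most $w$ variables, in which the bags containing any given variable are connected. Every test is assigned to a bag containing its scope. A single bag, with $w=n$, is always allowed.

### 3.2 The Game

**Definition 3.2.** The *ladder game* has a parallel and a sequential version. The parallel version requires every box to be a single point.

1. *Root.* Chance uniformly selects a *round*, consisting of a test $e$, a role, and a prompt. The role is a variable in $J_e$ or "auditor". The prompt is a pair $(\alpha,\alpha')\in R_e^2$ in the parallel version, and a variable $i\in J_e$ in the sequential version.

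2. *Stages.* Play passes through one stage of $\ell$ layers for each bag on the path from the root bag to the bag of $e$. If the role is $j$, Player 1 plays the ladder in the stage of the highest bag containing $j$. He is told only $j$. All other nodes of the stages are single-action chance nodes.

3. *Review.* If he takes an exit $s$, Player 2 is told only $(j,s)$. She approves or vetoes it, and the game ends.

4. *Examination.* If no exit is taken, the last stage is followed by an examination.
   - *Parallel.* Player 2 is told only $(e,\alpha)$ and says yes or no. If she says yes and Player 1 is the auditor, he is told only $(e,\alpha')$ and says yes or no.
   - *Sequential.* Player 2 is told only $e$ and announces a box $\alpha\in R_e$. She is then told $i$ and announces a value $s\in\alpha_i$. Each announcement uses a minimum-depth tree of decisions with at most $b$ actions. If Player 1 is the auditor, he is told $(e,\alpha,i,s)$ and says yes or no.

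**Lemma 3.3.** *The ladder game is timeable and has perfect recall. Its information complexity is at most $w+2\max_e|R_e|$ in the parallel version and at most $w+1$ in the sequential version. If the ladder has one door, the game has public player actions. The parallel version with one bag has decision depth $\ell$ and depth $\ell+3$.*

*Proof.* Each infoset determines its layer and its owner's earlier moves. This proves the first claim, and the depth claims are immediate.

Give each nonterminal node below the root a *location*: the current bag, the pair $(j,s)$ under review, or the test under examination. An infoset determines the locations of its nodes' ancestors, layer by layer. Hence all nodes of a public state share a location.

At a bag $B$, Player 2 has not moved. If Player 1 has a last infoset, his role $j$ lies in a bag at or above $B$ and in a bag at or below $B$. Thus $j\in B$. His last infoset is determined by $j$ and the layer, so there are at most $w$ last infosets.

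Reviews and leaves have at most two last infosets. A parallel examination has at most $w$ from the ladders and $2|R_e|$ others. In a sequential examination, each public state is one infoset of Player 2 or one auditor node, which gives at most $w+1$.

If there is one door, use the name "continue" for it, for the continuing actions, and for all single chance actions. All nodes of an infoset then have the same sequence of action names below the root. The same holds within each public state, so player actions are public. ∎

### 3.3 Payoffs and Equilibria

A pure profile determines a value $v_j\in\Omega$ for each variable, namely the exit or door that Player 1 takes in role $j$. It also determines *selected* boxes, counts $y_{e,j,s}$, and an integer penalty $\pi_e\ge0$.

- *Parallel.* Let $Y_e$ and $X_e$ be the sets of boxes to which Player 2 and the auditor say yes. The boxes in $Y_e$ are selected, and $y_{e,j,s}$ counts those whose $j$th coordinate is $s$. Put
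$$\pi_e=1+|X_e||Y_e|-2|X_e\cap Y_e|.$$
Since $|X_e||Y_e|\ge|X_e\cap Y_e|^2$, this is nonnegative. It is zero exactly when $X_e=Y_e$ is a singleton.

- *Sequential.* The announced box is selected, and $y_{e,j,s}$ indicates that Player 2 announces $s$ on prompt $j$. The penalty $\pi_e$ is the number of prompts on which the auditor rejects her answer.

In both versions, $\pi_e=0$ implies that exactly one box is selected. For each $j\in J_e$, the counts are then the indicator of a single *claim* $y_{e,j}\in\Omega$, and the claims lie in the selected box.

Call a function of the pure profile *observable* if it is a linear combination of the leaf indicators $x[z]$. Every observable function is an expected utility: multiply each coefficient by the number of rounds and use the result as the leaf payoff.

The auditor rounds make the selection indicators, $y_{e,j,s}$, and $\pi_e$ observable. The rounds with role $j$ make the following observable: $[v_j=s]$, its product with the veto indicator when $s$ is an exit, and $[v_j=s']\,y_{e,j,s}$ when $s'$ is a door.

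Let $m_j$ be the number of tests containing $j$, and define
$$D_j=\sum_{e:\,j\in J_e}\sum_s(t-r(s))\,y_{e,j,s},\qquad
U_j=\begin{cases}m_j(t-r(v_j))&v_j\text{ is an approved exit},\\0&v_j\text{ is a vetoed exit},\\D_j&v_j\text{ is a door}.\end{cases}$$
Let $V=\sum_e\pi_e+|\{j:v_j\text{ is a vetoed exit}\}|$ and $C=t^2\sum_e|J_e||R_e|$. Set
$$W=\sum_e\sum_{j\in J_e}\Big(r(v_j)^2-\sum_s r(s)^2y_{e,j,s}-t^2[v_j\text{ is a door}]\sum_{s\ne v_j}y_{e,j,s}\Big)-4CV .$$
The utilities are $u_1=\sum_jU_j$ and $u_2=W-u_1$. Both are observable with polynomially bounded integer coefficients, and the social welfare is $W$.

Call a pure profile *consistent* if $V=0$ and $y_{e,j}=v_j$ for all $e$ and $j\in J_e$. In a consistent profile, $v$ passes every test and $W=0$.

**Lemma 3.4.** *For either concept, with its corresponding ladder:*

1. *Every assignment that passes all tests arises from a consistent pure Nash equilibrium.*
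2. *Every $\eta$-equilibrium $\mu$ satisfies $\mathbb E_\mu W\le2nt^2\eta-\mu(\text{inconsistent})$.*

*Proof.* (1) Player 1 plays $v$, and Player 2 vetoes every exit of $j$ other than $v_j$. In each test she selects one box containing the restriction of $v$ and claims the values $v_j$. The auditor accepts only these answers. This profile is consistent.

In role $j$, Player 1 earns $m_j(t-r(v_j))\ge0$. Every door pays the same, and every other exit pays zero. His moves as auditor do not affect $u_1$.

Player 2 earns $-u_1\ge-C$. A deviation that keeps $V=0$ changes neither her claims nor her approvals of the $v_j$, so it leaves her payoff unchanged. A deviation with $V\ge1$ gives $u_2\le W\le C-4C$.

(2) Put $\Delta=\sum_jr(v_j)(D_j-U_j)$. Consider deviations in which Player 1 continues to a door, and note that $D_j-U_j=0$ when $v_j$ is a door.

For EFCE, the deviation triggered by exit $s$ of variable $j$ gains $[v_j=s](D_j-U_j)$. Weighting these gains by $r(s)$ and summing gives $\Delta$.

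For EFCCE, the deviation triggered at rung $i$ of variable $j$ gains $[r(v_j)\ge i](D_j-U_j)$. Summing these gains again gives $\Delta$.

In both cases the total weight is at most $nt^2$, so $\mathbb E_\mu\Delta\le nt^2\eta$. It remains to prove that every pure profile satisfies
$$W-2\Delta\le-[\text{inconsistent}].$$

If $V\ge1$, then $|\Delta|\le C$ gives $W-2\Delta\le C-4C+2C\le-1$.

If $V=0$, then $W-2\Delta$ is a sum over pairs $(e,j)$. When $v_j$ is an exit, the term is
$$r(v_j)^2-r(y_{e,j})^2-2r(v_j)\big(r(v_j)-r(y_{e,j})\big)=-\big(r(v_j)-r(y_{e,j})\big)^2 .$$
When $v_j$ is a door, the term is $t^2-r(y_{e,j})^2-t^2[y_{e,j}\ne v_j]$. Ranks are positive integers, and no exit shares its rank with another value. Each term is therefore zero if $y_{e,j}=v_j$ and at most $-1$ otherwise. ∎

With $\eta=1/(4nt^2)$, the welfare problem thus decides whether the constraint system is satisfiable.

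## 4 Tight Bounds in the Information Complexity

We start with the upper bound. It refines the count in [1] and is proved in the appendix.

**Proposition 4.1.** *For EFCE and EFCCE, with any number of players, there is a $0$-formulation of size $O^*(\min(\beta,N)^k)$. An optimal equilibrium can be computed in time $\min(\beta,N)^k$ times a polynomial in the input length.*

The lower bounds concern three classes of two-player games.

- $\mathcal G(b,\ell)$ consists of the games with branching factor at most $b$, decision depth at most $\ell$, and depth at most $\ell+3$. For EFCE, and for EFCCE with $b=2$, we also require public player actions.
- $\mathcal B(k)$ consists of the games with binary public player actions and information complexity at most $k$.
- $\mathcal S(k)$ consists of the games with public player actions, depth at most five, and information complexity at most $k$.

### 4.1 Unconditional Bounds on Linear Programs

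**Theorem 4.2.** *Fix EFCE or EFCCE and $0<\epsilon<1$. The following statements hold with an accuracy $\eta$ that is inverse-polynomial in $N$.*

1. *Fix $b\ge2$ and $\ell\ge1$. For all large $k$, there is a game in $\mathcal G(b,\ell)$ with $O(k^2)$ nodes and information complexity at most $k$ whose $\eta$-formulations all have size at least $(\beta-\epsilon)^k$.*
2. *Fix $k\ge3$. There are arbitrarily large games in $\mathcal B(k)$ whose $\eta$-formulations all have size at least $N^{k-1-\epsilon}$. For EFCE, the same holds in $\mathcal S(k)$.*

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. For $a\in[Q]^K$ and $S=(S_1,\dots,S_K)$ with $S_i\subseteq[Q]$, let $\operatorname{miss}(a,S)=|\{i:a_i\notin S_i\}|$.

**Lemma 4.3.** *Let $Q\ge8$, $K\ge2$, and $\theta=4^{-Q-1}Q^{-3}$. The matrix $M(a,S)=(\operatorname{miss}(a,S)-1)^2+\theta$ has nonnegative rank at least $(Q/8)^K/K^2$.*

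*Proof.* Logarithms are binary. Write $M/(1+\theta)=\sum_{m=1}^R\phi_m(a)\psi_m(S)$ with nonnegative factors. Entries with no miss equal $1$, entries with one miss are at most $\theta$, and all entries are at most $K^2$.

Let $Z=\{(a_i,S_i):a_i\in S_i\}$. It has $Q2^{Q-1}$ elements, which is half of all pairs. Draw $(a,S)$ uniformly from $Z^K$, and then draw $T=m$ with probability $\phi_m(a)\psi_m(S)$. We have
$$K\log|Z|-\log R\le H(a,S\mid T)=H(a\mid S,T)+H(S\mid a,T)+I(a;S\mid T).\tag{1}$$

*The mutual information.* Let $p_m=\Pr[T=m]$, and let $\sigma_m$ be the sum of all entries of $\phi_m\psi_m$. The law of $(a,S)$ given $T=m$ has relative entropy $\log(\sigma_m/(p_m|Z|^K))$ with respect to the product law $\phi_m\psi_m/\sigma_m$. Mutual information is at most the relative entropy with respect to any product law. Since $\sum_m\sigma_m\le K^2(2|Z|)^K$, Jensen's inequality gives
$$I(a;S\mid T)\le K+2\log K.\tag{2}$$

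*The conditional entropies.* Put $G_i=(a_{>i},S_{<i},T)$. By the chain rule, $H(a\mid S,T)\le\sum_iH(a_i\mid S_i,G_i)$ and $H(S\mid a,T)\le\sum_iH(S_i\mid G_i)$. Hence
$$H(a\mid S,T)+H(S\mid a,T)\le\sum_iH(a_i,S_i\mid G_i).\tag{3}$$

Fix $i$ and a value $\gamma=(a_{>i},S_{<i},m)$. Let $\Phi_\gamma(a_i)$ be the sum of $\phi_m(a)$ over the $a_{<i}$ that have no miss against $S_{<i}$. Let $\Psi_\gamma(S_i)$ be the sum of $\psi_m(S)$ over the $S_{>i}$ that have no miss against $a_{>i}$.

For $(a_i,S_i)\in Z$, the probability of $(\gamma,a_i,S_i)$ is $|Z|^{-K}\Phi_\gamma(a_i)\Psi_\gamma(S_i)$. Summing this same expression over all $\gamma$ and all $(a_i,S_i)\notin Z$ gives an average of entries with one miss. That sum is at most $\theta$.

Normalize $\Phi_\gamma\Psi_\gamma$ to a product law $\nu_\gamma$, and let $f_\gamma$ be its mass outside $Z$. Given $G_i=\gamma$, the pair $(a_i,S_i)$ has law $\nu_\gamma$ conditioned on $Z$. The preceding bound gives
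$$\mathbb E f_{G_i}\le\mathbb E\frac{f_{G_i}}{1-f_{G_i}}\le\theta .$$
Put $\delta=2^{-Q-1}/Q$, so that $\theta=\delta^2/Q$. By Markov's inequality, $f_{G_i}\le\delta^2$ with probability at least $1-1/Q$.

Suppose $f_\gamma\le\delta^2$. Let $A$ and $B$ be the sets of values of $a_i$ and $S_i$ whose marginal mass under $\nu_\gamma$ exceeds $\delta$. Then $A\times B\subseteq Z$, so
$$|A||B|\le|A|\,2^{Q-|A|}\le2^{Q-1}.$$
The mass outside $A\times B$ is at most $(Q+2^Q)\delta\le1/Q$. Conditioning on $Z$ cannot increase it.

Thus, with probability at least $1-2/Q$, the pair $(a_i,S_i)$ lies in a set of size at most $2^{Q-1}$ determined by $G_i$. It always lies in $Z$. Therefore
$$H(a_i,S_i\mid G_i)\le1+(Q-1)+\tfrac2Q\log Q\le Q+1.$$
Combining this with (1)–(3) gives $\log R\ge K(\log Q-3)-2\log K$. ∎

*Proof of Theorem 4.2.* We identify assignments $v\in\Omega^n$ with strings $a\in[Q]^K$ of *digits*, in a way specified below, with $Q$ constant. Use a single bag and one test for each pair of digits. The $Q^2$ boxes of a test are the possible values of its pair. Every assignment passes all tests.

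For fixed $S$, the function $(\operatorname{miss}(a,S)-1)^2$ is a sum of bounded functions of pairs of digits. Replace each indicator of a pair's value by the indicator that the corresponding box is selected. This gives an observable function $\Lambda_S$ that equals $(\operatorname{miss}(a,S)-1)^2$ on consistent profiles. On all profiles, $|\Lambda_S|\le C'$ for some $C'=O(K^2Q^2)$.

Put $\eta=\theta/(2nt^2C')$. By Lemma 3.4(2), every $\eta$-equilibrium satisfies
$$\mathbb E\Lambda_S\ge-C'\mu(\text{inconsistent})\ge C'\,\mathbb EW-\theta .$$
So $\mathbb E[\Lambda_S-C'W]+\theta$ is an affine function of the leaf distribution that is nonnegative on $\mathcal E_\eta$. At the equilibrium that Lemma 3.4(1) provides for $a$, its value is $M(a,S)$.

We now use Yannakakis's argument [15]. In a formulation of size $F$, Farkas' lemma writes each of these functions as a nonnegative combination of the $F$ slacks and the constant $1$. Evaluating at lifts of the equilibria factors $M$ with $F+1$ terms. Hence
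$$F\ge(Q/8)^K/K^2-1.\tag{4}$$

For part 1, let each digit consist of $g$ variables, so $Q=\beta^g$. Choose the constant $g$ so that $Q/8>(\beta-\epsilon)^g$. Use the parallel game with $K=\lfloor(k-2Q^2)/g\rfloor$. It has $O(K^2)$ nodes. By Lemma 3.3, it lies in $\mathcal G(b,\ell)$ and has information complexity at most $k$. For large $k$, the bound (4) exceeds $(\beta-\epsilon)^k$.

For part 2, take $n=k-1$ and $Q=2^g$ with $g>3n/\epsilon$. Let each variable consist of $h$ digits, so $\beta=Q^h$ and $K=nh$. Use the sequential game with a binary ladder of $\beta-1$ rungs. It lies in $\mathcal B(k)$ and has $N=O(\beta\log^2\beta)$ nodes. The bound (4) equals $\beta^{n(1-3/g)}/K^2-1$, which exceeds $N^{n-\epsilon}$ for large $h$.

For EFCE, we may instead use one rung with $\beta$ actions. Each announcement then takes one move, and the game lies in $\mathcal S(k)$. ∎

### 4.2 Running Time

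SETH [16] states that for every $\delta>0$ there is a clause width $\rho$ for which satisfiability on $m$ variables cannot be decided in time $2^{(1-\delta)m}\operatorname{poly}(m)$.

**Theorem 4.4.** *Assume SETH. Fix EFCE or EFCCE and $0<\epsilon<1$.*

1. *For every fixed $b\ge2$ and $\ell\ge1$, the welfare problem on $\mathcal G(b,\ell)$ has no $O^*((\beta-\epsilon)^k)$-time algorithm.*
2. *For every fixed $k\ge3$, the welfare problem on $\mathcal B(k)$ has no $O(N^{k-1-\epsilon})$-time algorithm. For EFCE, the same holds on $\mathcal S(k)$.*

*Proof.* Take a formula of width $\rho$ on $m$ Boolean variables. We use a single bag and one test per clause.

(1) Choose $g$ so that $h=\lfloor g\log\beta\rfloor$ exceeds $g\log(\beta-\epsilon)$. Fix a surjection $\Omega^g\to\{0,1\}^h$, and use it to encode the Boolean variables by $n=g\lceil m/h\rceil$ variables over $\Omega$. Each clause becomes a test with at most $\beta^{\rho g}$ single-point boxes.

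The parallel game has polynomial size and $k\le gm/h+O(1)$. By Lemma 3.4, the supposed algorithm decides satisfiability in time $2^{(1-\delta)m}\operatorname{poly}(m)$, where $\delta=1-g\log(\beta-\epsilon)/h$. This $\delta$ is positive and independent of $\rho$, contradicting SETH.

(2) Let $n=k-1$ and $\beta=2^{\lceil m/n\rceil}$. Each variable encodes $\lceil m/n\rceil$ bits. A clause has at most $2^\rho$ satisfying assignments to its own bits, and each defines a box.

Use the sequential game, with the ladders from the proof of Theorem 4.2(2). It has $N\le\beta\operatorname{poly}(m)$ nodes, and each leaf payoff is computable in time $\operatorname{poly}(m)$. Building and solving the game takes time $2^{(1-\epsilon/n)m}\operatorname{poly}(m)$, again contradicting SETH. ∎

### 4.3 Fixed-Parameter Hardness and Memory

Bodlaender et al. [17] proved that constraint satisfaction with two-variable constraints and unbounded domains, parameterized by treewidth, is complete for the class XALP. Hardness for XALP implies hardness for every level of the W-hierarchy. The *slice-wise polynomial space conjecture* [17, 18] implies that this problem has no algorithm using time $N^{f(k)}$ and space $f(k)N^{O(1)}$ simultaneously, for any computable $f$.

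**Theorem 4.5.** *For EFCE and EFCCE, the welfare problem parameterized by $k$ is XALP-hard under fixed-parameter reductions, even for two players with binary public actions. Under the slice-wise polynomial space conjecture, it cannot be solved in time $N^{f(k)}$ and space $f(k)N^{O(1)}$ simultaneously.*

*Proof.* Take a constraint satisfaction instance with domain size $\beta\ge2$ and a tree decomposition with bags of size at most $w$. We may assume that each constraint allows some tuple. Regard the allowed tuples as boxes, and build the sequential game along the decomposition, with a binary ladder of $\beta-1$ rungs.

This takes polynomial time. Lemma 3.3 gives $k\le w+1$, and Lemma 3.4 gives correctness. An algorithm with the stated time and space would therefore give one for the original problem. ∎

## 5 Limits of Two-Sided Column Generation

The master problem of [1] builds on the semi-randomized plans of Farina et al. [19]. Each stored strategy of one player is paired with a freely chosen mixed strategy of the other. With $T$ stored strategies per player, every feasible plan is thus induced by a mixture of $2T$ product distributions.

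A lower bound on the number of such components applies to every seeding and pricing rule. Klein and Young [20] used support bounds in this way for Dantzig–Wolfe methods. Known quadratic bounds for $m\times m$ normal-form games [21] count pure profiles. They do not transfer, since in those games every distribution is a mixture of $m$ products.

**Theorem 5.1.**

1. *Every game has, for every objective, an optimal EFCCE supported on $O(\ell N)$ pure profiles and an optimal EFCE supported on $O(\min(b\ell,N)N)$ pure profiles.*
2. *Let $b,\ell\ge2$ and $m\ge b\ell$. There is a two-player game with $O(m)$ nodes, branching factor $b$, and decision depth $\ell$, together with an objective, in which no optimal EFCE is a mixture of fewer than $(b-1)(\ell-1)(m+1)$ product distributions. For $b=2$, the same holds for EFCCE.*

Taking $b=2$ and $m=2\ell$ gives $\Omega(N^2)$ components for both concepts.

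*Proof.* (1) Let $p(z)$ be the chance probability of leaf $z$. For each trigger $\tau$ of player $i$, and each infoset-action pair $\sigma$ of that player at or below the trigger's infoset, record
$$\sum_z p(z)\,u_i(z)\,x_i[\tau]\prod_{i'\ne i}x_{i'}[z],$$
where the sum is over leaves at which $\sigma$ is player $i$'s last move. Also record the obedient payoff for each trigger, and the objective. The expectations of these quantities determine all deviation gains and the objective value.

There are at most $N$ pairs $\sigma$. Each has at most $\ell$ associated triggers for EFCCE and at most $\min(b\ell,N)$ for EFCE. Carathéodory's theorem gives the bounds.

(2) Take the EFCE ladder with $\ell-1$ rungs and $E=(b-1)(\ell-1)$ exits. A fair coin, seen only by Player 1, decides whether he plays the ladder or chance plays it uniformly. Let $v$ be his own choice on the ladder.

- *After an exit $s$.* If chance played, Player 1 is told $s$ and chooses a bit $c_s$. Otherwise there is a single-action chance node. Player 2 is then told only $s$ and chooses a bit $y_s$.
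- *After the door.* If Player 1 played, chance draws $i\in[m]$, and he sees $i$ and chooses a sign $\sigma_i$. If chance played, it draws $i,i'\in[m]$ with $i'\in\{i,i+1\}$, and he sees only $i'$ and chooses a bit $a_{i'}$. In both cases Player 2 is then told only $i$ and chooses a bit $q_i$.

This game is timeable, has perfect recall, and has $O(E+m)$ nodes. Put $p_i=1-i/(m+1)$. The following utilities and objective are observable, so they are realized by dividing each leaf coefficient by the leaf's chance probability:
$$u_2=0,\qquad u_1=\sum_sc_s\Big(y_s-\frac1E\Big)+[v\text{ is the door}]\sum_i\sigma_i(q_i-p_i),$$
$$g=\sum_s\big(2[v=s]y_s-y_s-c_s\big)-\sum_i[a_i\ne q_i]-\sum_{i<m}[a_{i+1}>q_i].$$

We have $g\le1$. Equality holds exactly when $v$ is an exit, $y_s=[v=s]$ and $c_s=0$ for all $s$, and $a_i=q_i=[i\le h]$ for some threshold $h\in\{0,\dots,m\}$.

Drawing $v$ and $h$ independently and uniformly gives an equilibrium with $g=1$. Indeed, choosing $c_s=1$ has expected gain zero. Every ladder trigger is determined by $v$, and $\mathbb E[q_i\mid v]=p_i$, so passing through the door also gains zero. The bits $a_i$ do not affect $u_1$.

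Every optimal equilibrium therefore has $g=1$ almost surely. The deviations to $c_s=1$ give $\Pr[v=s]\le1/E$, so $v$ is uniform on the exits.

For EFCE, consider the deviation from exit $s$ to the door, with the best signs. It gains
$$\sum_i\big|\mathbb E\big([v=s](q_i-p_i)\big)\big|,$$
so every term vanishes. For EFCCE with $b=2$, the same argument applies to the events of reaching each rung. Subtracting the equations for consecutive rungs gives the same conclusion.

Hence $\Pr[h\ge i\mid v]=p_i$ for all $i$, and $(v,h)$ is uniform on $E(m+1)$ values.

On profiles with $g=1$, each player's strategy alone determines $(v,h)$. In a product component the two strategies are independent, so $(v,h)$ is constant. At least $E(m+1)$ components are needed. ∎

## 6 Conclusions and Future Research

The dependence on depth in the bounds of [1] is inherent in the equilibrium problems themselves. Once its states are counted exactly, the correlation DAG has the optimal exponential base for EFCE and EFCCE among all LP formulations and, under SETH, among all algorithms. Three questions are not settled here.

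1. For EFCCE with public actions and $b\ge3$, our lower bound on the base is $d-2$, while the upper bound in [1] is $d$. What is the exact value?
2. For fixed $k$, we determine the exponent of $N$ only up to an additive constant. Can that gap be closed?
3. Theorem 5.1 concerns exact optima. How many product distributions are needed at a given accuracy?

## Appendix: Proof of Proposition 4.1

This is the construction of [1], organized by public states.

For a pure profile $x$, let $\xi(x)$ list all values $x[z]$ and all values $x_i[\tau]\prod_{i'\ne i}x_{i'}[z]$, where $z$ is a leaf below the infoset of player $i$'s trigger $\tau$. Let $\Xi$ be the convex hull of these vectors. Deviation gains are linear in $\xi$. By dualizing the best-response problems as in [1], the incentive constraints take polynomially many additional variables and inequalities. It remains to describe $\Xi$ and to optimize over it.

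**Labels.** A pure profile gives each infoset $I$ a label. If the owner plays to $I$, the label is the action chosen there. Otherwise it is the first infoset at which the owner leaves the path to $I$, together with the action taken there in the case of EFCE.

There are at most $(\ell-1)+b$ labels for EFCCE and $(\ell-1)(b-1)+b$ for EFCE. Both counts equal $\beta$, and there are also at most $N$ labels. The labels of the last infosets at a leaf $z$ determine every coordinate of $\xi$ that involves $z$.

The *status* of $I$ is "open" if its label is an action at $I$, and is the label itself otherwise. It is determined by the label of the owner's preceding infoset, and it is open if there is none. By induction along each player's infosets, every labeling that obeys this rule comes from a pure profile.

**Public states.** Public states form a tree, and each infoset lies within one of them. Let $P'$ be the parent of $P$. If $I\in L(P)$ is not contained in $P$, then $I\in L(P')$. If it is contained in $P$, its preceding infoset, if any, belongs to $L(P')$.

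The *entry state* of $P$ consists of the statuses of the infosets contained in $P$ and the labels of the other members of $L(P)$. It can be computed from a labeling of $L(P)$, and also from a labeling of $L(P')$. Call the two labelings *compatible* if the results agree. At the root, require an open status. Compatible families of labelings, one per public state, are exactly those induced by pure profiles.

**Size.** For each $P$, introduce a distribution over the at most $\min(\beta,N)^k$ labelings of $L(P)$. Require the distributions at $P$ and $P'$ to induce the same law on the entry state of $P$.

Every distribution over pure profiles gives a solution. Conversely, sampling downward from the root, conditionally on entry states, turns any solution into a distribution over compatible families with the prescribed marginals. This describes $\Xi$ within the claimed size.

**Time.** To maximize a linear function over $\Xi$, work upward through the public states and store the best subtree value for each entry state. This takes time $O^*(\min(\beta,N)^k)$.

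The polytope $\Xi$ has $0/1$ vertices and polynomial dimension. By the equivalence of optimization and separation [22], polynomially many calls to this procedure suffice to optimize over $\Xi$ subject to the incentive constraints, and to decompose the optimum into pure profiles. ∎
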